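# WalkREU: Entrywise-Accurate Evidence Revision on Graphs in Near-Quadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** SoftREU keeps revisable evidence accurate in floating point by never subtracting, but it needs an explicit table of worlds. When the worlds are the walks of an $n$-vertex graph with weight matrix $W\ge0$, its normalizers are entries of $(I-W)^{-1}$. These can be revised by a quadratic rank-one update, which cancellation can ruin, or by a cubic rebuild. We present **WalkREU**, which maintains *every* entry of the inverse to relative error $\varepsilon$ under vertex updates, with $n^2\operatorname{polylog}(n\kappa/\varepsilon)$ expected amortized operations on polylogarithmic-length mantissas. Here $\kappa$ bounds the diagonal of the inverse and equals $1$ on acyclic graphs. The bound is independent of the magnitudes of the weights, and hence of the conflict temperature. It is optimal up to logarithmic factors, whereas exact algorithms that only add and multiply need $\Omega(n^3)$ operations per update. First, we remove recently edited vertices through a hierarchy in which errors contract. Second, coarse segment trees detect when a cancelled value has become important. Third, an online selection rule competes with the unknown future withdrawals and bounds the cost of repairs.

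## 1 Introduction

SoftREU, due to Zou and Donz [1], reads a ledger of revisable evidence through a tempered softmax. Subtracting a withdrawn factor can destroy the factors that remain, so it aggregates in a segment tree, at logarithmic overhead. That construction lists all worlds explicitly, and its authors leave factored representations open.

We study worlds that are walks in a weighted graph. This covers lattices, unrolled hidden Markov models, arithmetic branching programs and absorbing Markov chains. Three obstacles appear.

1. **Rank-one updates cancel.** If two routes have weights $1$ and $2^{-100}$, withdrawing the first by subtraction leaves nothing in binary64. Unit weights already produce ratios $2^{\Omega(n)}$, and tempering produces arbitrarily large ones.
2. **Avoiding subtraction becomes expensive.** With additions and multiplications alone, a revision costs as much as a rebuild (Proposition 2.1).
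3. **One withdrawal can expose every pair.** All $n^2$ entries may collapse together, and recomputing each from its neighbors costs $n$ operations.

Our main result, **Theorem 5.5**, gives the accuracy of a rebuild at nearly the cost of a rank-one update. It maintains the inverse of a nonsingular M-matrix $I-W$ with small relative error in every entry. Cycles are allowed, and diagonal dominance is not required. Randomness affects only the running time.

- **Stage hierarchy (Section 3).** We interpolate between the edge weights and the walk sums in polylogarithmically many stages, each of which contracts errors.
- **Guarded subtraction (Section 4).** Withdrawals are subtracted. An entry is recomputed only when it matters at a scale finer than the one at which it was last computed.
- **Predicting withdrawals (Section 5).** An entry needs many repairs only if future updates keep hitting its walks. Sampling the repairs identifies vertices that we can set aside early.

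**Table 1.** Maintaining all walk sums under vertex updates.

| Strategy | Operations per update | Entrywise accuracy with short mantissas |
|---|---|---|
| Rebuild [2] | $\tilde O(n^3)$ | Yes |
| Sherman–Morrison | $O(n^2)$ | No |
| Additions and multiplications only | $\Omega(n^3)$ | Yes, on acyclic graphs |
| WalkREU | $\tilde O(n^2)$, expected amortized | Yes |

Section 6 treats tempered readouts and adaptively chosen updates. Section 7 discusses earlier work and limitations.

## 2 Background: Walk Ledgers and Their Algorithmic Barriers

**Walk sums.** Let $W\ge0$ be indexed by a set $V$ of $n$ vertices. A walk $P$ has at least one edge, and its weight $w(P)$ is the product of its edge weights. We write $P^\circ$ for the set of vertices at its interior positions. The total weight of the walks from $s$ to $t$ is the $(s,t)$ entry of
$$Z=\sum_{k\ge1}W^k=(I-W)^{-1}-I .$$
Call $W$ *admissible* if this series converges and $1+Z(x,x)\le\kappa$ for every $x$. Every acyclic graph is admissible with $\kappa=1$. Spectral radius at most $1-1/\kappa$ also suffices. Decreasing weights preserves admissibility.

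**Model.** A *vertex update* replaces the row and column of one vertex, leaving $W$ admissible. After each update we must output all of $Z$ with relative error at most $\varepsilon$ in each entry. This takes $\Omega(n^2)$ time, since an update can change that many entries by a large factor.

We count floating-point operations, including comparisons and access to exponents, together with ordinary word operations. Inputs are floating-point numbers, and there is no overflow or underflow. The parameters $\kappa$ and $\varepsilon\le1/2$ are given powers of two. By padding, $n=2^J$ exceeds any fixed constant. Put $\Lambda=n\kappa$. The notation $\tilde O$ hides powers of $\log(\Lambda/\varepsilon)$. Matrix inequalities are entrywise.

**Why segment trees alone do not suffice.** The following bound allows unlimited memory and free comparisons.

**Proposition 2.1 (Cubic cost without subtraction).** *Suppose a randomized online algorithm computes $Z$ exactly from the weights and positive rational constants, using only addition and multiplication. On some sequence of $T$ vertex updates of an acyclic graph, it performs at least $Tn^3/128$ multiplications in expectation.*

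*Proof.* Take four layers of $d=n/4$ vertices, with all edges between consecutive layers. Each update gives new weights to the edges at a uniformly random middle vertex. Choose all weights algebraically independent. Every computed number is then a unique polynomial in the weights, with nonnegative coefficients.

Fix a time. The outputs $Z(s,t)$ from the first layer to the last contain $d^4$ monomials in total. Trace each monomial backwards through additions and constant multiples, until reaching a product of two nonconstant operands.

All monomials of this product occur in the current $Z(s,t)$, so one operand is linear and the other quadratic. Two edges of a three-edge $s$–$t$ path determine the third, so the linear operand has only one variable. If the product has $a$ monomials, they therefore share one middle vertex and use $a$ distinct others.

With probability at least $a/(2d)$, the next update withdraws a weight occurring in this product. No later trace can then reach it. Summing over the traced products, each update permanently discards at least $d^4/(2d)=n^3/128$ of them in expectation. ∎

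## 3 The Stage Hierarchy: Gradual Removal of Recent Vertices

### 3.1 Walk Identities

For $p\in[0,1]^V$, let $R_p$ be the matrix of walk sums in which each interior visit to $x$ carries an extra factor $1-p(x)$. The choices $p=0$ and $p=1$ give $Z$ and $W$. In matrix products, such vectors denote diagonal matrices.

**Lemma 3.1 (Walk identities).**

1. *If $p\le q$, then $R_p=R_q+R_q(q-p)R_p$.*
2. *Put $\sigma=1-p(x)$ and $f(a,b,d)=\sigma ab/(1+\sigma d)$. The walks with $x\in P^\circ$ contribute*
$$N_x(s,t)=f\bigl(R_p(s,x),R_p(x,t),R_p(x,x)\bigr)$$
*to $R_p(s,t)$.*
3. $Z^2\le\Lambda Z$.

*Proof.* For part 1, write $1-p=(1-q)+(q-p)$ at every interior position, expand, and split at the first use of the second term.

For part 2, obtain $q$ from $p$ by setting $q(x)=1$. Part 1 gives $N_x(s,t)=\sigma R_q(s,x)R_p(x,t)$ and $R_p(s,x)=R_q(s,x)(1+\sigma R_p(x,x))$.

For part 3, part 2 with $p=0$ gives $Z(s,x)Z(x,t)\le\kappa Z(s,t)$. Sum over $x$. ∎

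For nonnegative arguments we also have
$$|f(\tilde a,\tilde b,\tilde d)-f(a,b,d)|\le|\tilde a-a|\,\tilde b+a\,|\tilde b-b|+\sigma ab\,|\tilde d-d|. \tag{1}$$

### 3.2 Windows, Stages, and Contraction

Time is counted in *touches* of vertices. A vertex update consists of two *real* touches: one isolates the vertex, and one installs its new edges. We start from $W=0$ and build the initial matrix with $n$ installing touches. The algorithm also makes *dummy* touches, which leave $W$ unchanged.

**Definition 3.2 (Windows and stages).** For $0\le j\le J$, a *window of level $j$* opens at the start and at each touch whose number is divisible by $2^j$. That touch closes the previous window. Let $S_j$ be the set of vertices touched since the current window opened, excluding the opening touch. Put $S_{J+1}=V$ and $B_j=S_{j+1}\setminus S_j$. Then
$$\varnothing=S_0\subseteq S_1\subseteq\dots\subseteq S_{J+1},\qquad |S_j|\le2^j,\qquad |B_j|\le2^j .$$

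Let $\theta=2^{-12}$. Set $q_0=0$ and $q_k=(1-\theta/2)^{m-k}$ for $1\le k\le m$, where $m=O(\log\Lambda)$ is least such that $q_1\le\theta/(2\Lambda)$.

Level $j$ has the *stages* $i=jm+k$, for $0\le k<m$. The vector $p_i$ equals $1$ on $S_j$, $q_k$ on $B_j$, and $0$ elsewhere. Finally put $h=(J+1)m$, $p_h=1$, $c_i=p_{i+1}-p_i$, and $R_i=R_{p_i}$.

Thus $R_0=Z$, $R_h=W$, the vector $c_i$ is supported on $B_j$, and
$$R_i=R_{i+1}+R_{i+1}c_iR_i . \tag{2}$$
A touch of $x$ that does not close the window of stage $i$ sets $p_i(x)=1$ and $c_i(x)=0$. For $s,t\ne x$, it therefore lowers $R_i(s,t)$ by exactly $N_x(s,t)$, whatever the new weights at $x$ are.

**Lemma 3.3 (Contraction).** *Let $W^+\ge W$ be admissible, with walk matrix $Z^+$. For $\varphi\ge0$ and $G=Z+\varphi Z^+$,*
$$ZG\le\Lambda G,\qquad GZ\le\Lambda G,\qquad R_{i+1}c_iG\le\theta G .$$

*Proof.* The first two bounds follow from $Z\le Z^+$ and Lemma 3.1(3). Lemma 3.1(1) with $p=0$ gives $R_qqZ\le Z$. Applying it to $W^+$ and using monotonicity in the weights gives $R_qqZ^+\le Z^+$. Since $c_i\le\frac\theta2(p_{i+1}+1/\Lambda)$,
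$$R_{i+1}c_iG\le\tfrac\theta2\,(G+ZG/\Lambda)\le\theta G.\qquad∎$$

## 4 Guarded Subtraction, Segment-Tree Detection, and Repair

Set
$$\eta_i=\varepsilon\Lambda^{-5(i+1)},\qquad L=2\log_2(1/\eta_h)=O\bigl(\log n\log^2\Lambda+\log(1/\varepsilon)\bigr).$$
We use $L$-bit mantissas, which represent all $q_k$ exactly. By the standard rounding bound [3, Lemma 3.1], a subtraction-free computation consisting of $O(L)$ matrix–vector products has entrywise relative error $O(nL2^{-L})\le\eta_h$.

### 4.1 State and Operations

An *entry* $(i,s,t)$, with $i<h$, stores a value $r_i(s,t)\ge0$ and a scale $g_i(s,t)\in(0,\infty]$. We put $r_h=W$. To *clear* an entry is to set $r=0$ and $g=\infty$. To *flush* it is to set $r=0$ if $r<\eta_ig/16$. All entries start cleared. A *life* of an entry runs from one clearing to the next.

Equation (2) suggests recomputing an entry from
$$F_i=r_{i+1}+r_{i+1}c_ir_i ,$$
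at cost $O(2^j)$ in level $j$. Each entry keeps a segment tree that sums the terms of $F_i(s,t)$, with every positive $r$-factor rounded up to a power of two. Its root $\widehat F_i(s,t)$ satisfies
$$F_i/2\le\widehat F_i\le5F_i .$$
A change in a stored value reaches the trees only when its rounded value changes.

The amounts to be subtracted are computed from the next, more accurate stage. Define
$$Q_i=\sum_{k<L}(r_{i+1}c_i)^k\,r_{i+1}.$$
One row or column of $Q_i$ costs $O(n^2L)$ operations.

**Algorithm 4.1 (Touch of $x$).**

1. Clear all entries of the levels whose windows close.
2. At every other stage with $p_i(x)<1$, compute row and column $x$ of $Q_i$. From each positive $r_i(s,t)$ with $s,t\ne x$, subtract $f(Q_i(s,x),Q_i(x,t),Q_i(x,x))$, and flush the entry. All quantities here, including $\sigma=1-p_i(x)$, come from the state before the touch.
3. Clear all entries with endpoint $x$, install the new weights, and update the trees.

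**The envelope.** Each real touch comes with an admissible $W^+$ dominating both the old and the new matrix. We need an estimate $\widehat Z^+$ of its walk matrix $Z^+$, with relative error at most $1/8$.

For an isolating touch, $W^+$ is the old matrix and $\widehat Z^+$ is the last output. For an installing touch, $W^+$ is the new matrix. Let $Y=I+Z_{\rm old}$, let $a$ and $b$ be the new column and row with their $x$-th entries zeroed, and put $\ell=W^+(x,x)+bYa$. Cutting walks at their visits to $x$ gives
$$Z^+=Z_{\rm old}+\frac{YabY+Yae_x^{\top}+e_xbY+\ell\,e_xe_x^{\top}}{1-\ell}.$$
We evaluate this from the last output in $O(n^2)$ operations. The only subtraction is $1-\ell\ge1/\kappa$. The last output has relative error at most $3\eta_0$, as we prove inductively below, so the result has relative error $O(\kappa\eta_0)\le1/8$.

**Algorithm 4.2 (Sweep).** Start with threshold $\varphi=1/\eta_h$. For a pair $(s,t)$, write
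$$\gamma=\max\{r_0(s,t),\ \varphi\widehat Z^+(s,t)\}.$$
The entry $(i,s,t)$ is *due* if $g>2\gamma$ and, in addition, $r>0$ or $\widehat F_i(s,t)>\eta_i\gamma/2$.

1. While some entry is due, *repair* it: set $(r,g)\leftarrow(F_i(s,t),\gamma)$, flush it, and update the trees.
2. If no entry would be due at any smaller positive threshold, the sweep is *complete* and outputs $r_0$. Otherwise halve $\varphi$ and return to step 1.

A sweep follows each real touch. Section 5 may abandon it, make dummy touches, and start another with the same envelope. The next real touch waits until a sweep completes.

### 4.2 Entrywise Accuracy

For the analysis, put $D_i=\min\{R_i,\eta_ig_i\}$ entrywise, $D_h=0$, and $G=Z+\varphi Z^+$. During the life of an entry, neither $R$ nor $g$ increases, so $D$ does not increase. We maintain two invariants.

- **(I1)** If $r>0$, then $r\ge\eta_ig/16$ and $|r-R|\le\eta_ig/64$. If $r=0$, then $R\le\eta_ig$.
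- **(I2)** Throughout a sweep, $D_i\le6\eta_iG$ for all $i$.

When $r>0$, (I1) gives $R\ge3\eta_ig/64$, and hence $|r-R|\le R/3$. In all cases, therefore,
$$|r_i-R_i|\le D_i,\qquad r_i\le\tfrac43R_i. \tag{3}$$

**Lemma 4.3 (Accurate rows and columns).** *Fix a moment of a sweep at which (I2) holds, with matrices $Z^*$ and $G^*$. Consider the same or a later moment, in the same window of stage $i$, at which (I1) holds. On pairs of vertices not touched in between, the computed $Q_i$ satisfies*
$$|Q_i-R_i|=O(\Lambda\eta_{i+1})\,G^*,\qquad Q_i\le3Z^*,\qquad R_i\le Z^* .$$

*Proof.* Restrict all matrices to the untouched vertices. These include the support of $c=c_i$, so the products below are unaffected. Put $A=R_{i+1}$ and $\tilde A=r_{i+1}$. None of $A$, $R_i$, $c$, $D_{i+1}$ has increased. By (3) and Lemma 3.3,
$$|\tilde A-A|\le6\eta_{i+1}G^*,\qquad\tilde A\le2A,\qquad AcG^*\le\theta G^*,\qquad AcZ^*\le\theta Z^* .$$
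Before rounding, $Q_i\le2\sum_k(2\theta)^kZ^*$, which gives the second claim.

By (2), $R_i=\sum_{k<L}(Ac)^kA+(Ac)^LR_i$, and the last term is at most $\theta^LG^*$. Also
$$(\tilde Ac)^k\tilde A-(Ac)^kA=\sum_{l=0}^k(\tilde Ac)^l(\tilde A-A)(cA)^{k-l},$$
and $\sum_k(cA)^k\le I+cR_i\le I+Z^*$. Summing over $k$, these differences total at most $6\eta_{i+1}(1+\Lambda)G^*/(1-2\theta)$ in absolute value. Rounding adds $O(\eta_h)G^*$. ∎

**Theorem 4.4 (Accuracy).** *The invariants hold regardless of where sweeps are abandoned and which dummy touches are made. A completed sweep ends with $D_i\le3\eta_iZ$ for every $i$. In particular,*
$$|r_0-Z|\le3\eta_0Z\le\varepsilon Z .$$

*Proof.* We use induction over the steps. Cleared entries satisfy (I1). At the start of a sweep, $D_i\le Z^+\le\eta_i\varphi Z^+$, which gives (I2).

During a sweep, $\gamma\ge(r_0+\varphi\widehat Z^+)/2\ge(7/8-6\eta_0)G/2$. Together with (3), this gives
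$$G(s,t)/3\le\gamma\le4G(s,t)/3. \tag{4}$$

*Repairs.* By (2),
$$F_i-R_i=(r_{i+1}-R_{i+1})(I+c_ir_i)+R_{i+1}c_i(r_i-R_i).$$
Lemma 3.3 bounds its absolute value by $6\eta_{i+1}(1+2\Lambda)G+6\theta\eta_iG$. Hence, with or without rounding,
$$|F_i(s,t)-R_i(s,t)|\le8\theta\eta_iG(s,t)\le\eta_i\gamma/128. \tag{5}$$
The repaired entry satisfies (I1), whether or not the flush zeroes it. Since $D$ does not increase, (I2) persists.

*Halving.* Suppose no entry is due. If $g\le2\gamma$, then $D\le2\eta_i\gamma\le3\eta_iG$. Otherwise $r=0$ and $F\le2\widehat F\le\eta_i\gamma$, so (5) gives $D\le R\le3\eta_iG$. Halving $\varphi$ at most halves $G$, so (I2) persists. If the sweep completes, the same argument applies at all further halvings. Letting $\varphi\to0$ gives $D_i\le3\eta_iZ$.

*Touches.* Suppose step 2 of Algorithm 4.1 subtracts from $(i,s,t)$. Apply Lemma 4.3 to the moment of this entry's last repair. Neither $s$ nor $t$ has been touched since then, and neither has $x$, because $p_i(x)<1$. By (1), the amount subtracted differs from $N_x(s,t)$ by at most
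$$O(\Lambda\eta_{i+1})\,(G^*Z^*+Z^*G^*+Z^*G^*Z^*)(s,t)=O(\Lambda^3\eta_{i+1})\,G^*(s,t).$$
This also absorbs the rounding errors in $f$ and in the subtraction. By (4), $G^*(s,t)\le3g$. The added error is thus $O(\Lambda^{-2})\eta_ig\le\eta_ig/(128n)$.

A life contains fewer than $n$ subtractions. With (5), the accumulated error is at most $\eta_ig/64$. A value zeroed by a flush therefore has $R\le\eta_ig$, and $R$ only decreases afterwards. ∎

Call a repair *retained* if it leaves $r>0$. By (I1) and (4), it satisfies
$$R_i(s,t)\ge3\eta_i\gamma/64\ge\eta_iG(s,t)/64. \tag{6}$$
Every repair of a zero value is retained, since then $F\ge\widehat F/5>\eta_i\gamma/10$.

## 5 Predicting Withdrawals and Amortized Cost

### 5.1 Charging Work to Retained Repairs

The *price* of an entry of level $j$, and of each of its repairs, is $n$ if an endpoint lies in $S_{j+1}$, and $2^j$ otherwise. It is constant during a life.

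**Lemma 5.1 (Accounting).** *Algorithms 4.1 and 4.2 use $\tilde O(n^2)$ operations per touch, $\tilde O(n^22^j)$ per window of level $j$, and $\tilde O(\mathrm{price})$ per retained repair.*

*Proof.* The first term covers the envelope, the subtractions, and the $O(n^2)$ leaves per stage that involve the touched vertex. The second covers building the trees of a window. During that window, $B_j$ only shrinks.

A repair that is not retained zeroes a positive value, so we charge it to the preceding retained repair of that entry. After a retained repair, the value starts at $O(g)$, only decreases, and is zeroed below $\eta_ig/16$. Its rounded value thus changes $O(L)$ times up to and including the next repair.

The rounded value of $r_i(s,t)$ occurs in at most one leaf as an additive term. It occurs as a factor in at most $2n$ further leaves, and only if $s$ lies in the support of $c_i$ or $t$ in that of $c_{i-1}$. Both supports lie in $S_{j+1}$. Each change therefore costs $\tilde O(\mathrm{price})$.

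Finally, an entry is due exactly when $\gamma<\tau$, where $\tau=g/2$ if $r>0$, and $\tau=\min\{g/2,2\widehat F/\eta_i\}$ otherwise. Keep the entries with $r_0(s,t)<\tau$ in a priority queue, keyed by the largest power of two $\varphi$ with $\varphi\widehat Z^+(s,t)<\tau$. The queue finds due entries and skips idle thresholds. We rebuild it once per sweep, and each sweep follows a touch. A changed root alters one key, and a changed $r_0(s,t)$ alters $h$ keys. ∎

### 5.2 Selecting Dummy Touches

At a retained repair of $(i,s,t)$, let $\pi'$ be the distribution on $s$–$t$ walks proportional to their contributions to $R_i(s,t)$. Put
$$\mu_x=\Pr_{\pi'}[x\in P^\circ]=N_x(s,t)/R_i(s,t).$$

If $\varphi\le64$, we can compute in $O(n^2L)$ operations numbers $\nu_x\ge0$ with
$$\mu_x-\tfrac1{4n}\le\nu_x\le\mu_x\qquad(x\in V).$$
To do so, estimate $N_x(s,t)$ by $f(Q_i(s,x),Q_i(x,t),r_i(x,x))$. By (I2), $r_i(x,x)$ has error $O(\kappa\eta_0)$. Also $\sigma R_i(s,x)R_i(x,t)\le\kappa R_i(s,t)$. Inequality (1), Lemma 4.3 and (6) bound the error by
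$$O(\Lambda^2\eta_{i+1})G(s,t)+O(\kappa^2\eta_0)R_i(s,t)=O(\Lambda^{-3})R_i(s,t).$$
Likewise, $Q_i(s,t)$ has relative error $O(\Lambda^{-4})$. The quotient is therefore within $1/(16n)$ of $\mu_x$. Round it down to a multiple of $1/(16n)$, subtract $1/(16n)$, and clip at zero.

**Algorithm 5.2 (Selection).** Let $\lambda$ be a power of two with $64L^3\le\lambda<128L^3$. Each window has its own weights $y_x$, initially $1/n$. After a retained repair with $\varphi\le64$, do the following in the window of that entry's level.

1. With probability $\mathrm{price}/(\lambda n^2)$, *sample* the repair. Otherwise continue the sweep.
2. For a sampled repair, *promote* each $x$ independently with probability $\nu_x$. A promotion *selects* $x$ with probability $y_x$ and then doubles $y_x$.
3. If any vertices were selected, abandon the sweep. Make dummy touches of them one by one, stopping early if this window closes. Then start a new sweep.

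While a window of level $j$ remains open, a selected vertex joins $S_j$ and then has $\nu_x=0$. The $(J+1)$-st promotion selects with certainty. Each vertex is thus promoted at most $J+1$ times per window.

### 5.3 Competing with the Future Updates

Assume that the update sequence is fixed in advance. Fix a window of level $j$, put $\Delta=2^j$, and condition on the history through its opening.

For $0\le k\le\Delta$, the *$k$-prefix* is the part of the window before the $(k+1)$-st subsequent real touch. Let $U$ be the set of vertices of the next $k$ real touches, or of all remaining ones if there are fewer. The algorithm does not know $U$, but the conditioning fixes it.

**Lemma 5.3 (Few samples).** *The retained repairs of this window with $\varphi>64$ have total price at most $7mLn^2\Delta$. The expected number of its samples in the $k$-prefix is at most*
$$4k(J+1)+7mL\Delta/\lambda .$$

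*Proof.* Each stage begins with $n^2$ lives, of which at most $4n\Delta$ have an endpoint in $S_{j+1}$. Touches create at most $2n\Delta$ more. The prices of all lives in the level therefore sum to at most $7mn^2\Delta$.

*Large thresholds.* Suppose a life already contains a completed sweep. The most recent one left $D\le3\eta_iZ_{\rm old}\le3\eta_iZ^+$ at this entry. Just before a retained repair, $g>2\gamma$ and (6) give $D\ge3\eta_i\gamma/64$. Hence $\frac78\varphi Z^+\le\gamma\le64Z^+$. As $\varphi$ is a power of two, $\varphi\le64$.

The retained repairs with $\varphi>64$ thus precede the first completed sweep of their life, and all see the same $Z$. By (4) and (6), their new scales lie in $[Z(s,t)/3,\ 22Z(s,t)/\eta_h]$. Each repair at least halves the scale, so there are at most $L$ per life. This proves the first claim.

*Repairs whose walks survive.* Let $\rho$ be the total weight $\sum w(P)$ of the $s$–$t$ walks with $P^\circ\cap U=\varnothing$. Within the prefix, $\rho$ is constant during a life of $(i,s,t)$, because a touch of $s$ or $t$ ends that life. A retained repair with $R_i(s,t)\le2\rho$ has its new scale in $[\rho/3,\ 43\rho/\eta_h]$. Again there are at most $L$ per life. They yield at most $7mL\Delta/\lambda$ samples in expectation.

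*Repairs whose walks will be hit.* If $R_i(s,t)>2\rho$, a walk drawn from $\pi'$ has an interior vertex in $U$ with probability at least $1/2$. Hence $\sum_{x\in U}\nu_x\ge1/4$. Each such sample makes at least $1/4$ of a promotion in $U$ in conditional expectation. There are at most $k(J+1)$ such promotions, so there are at most $4k(J+1)$ such samples in expectation. ∎

A sample may promote many vertices, and $\pi'$ depends on the earlier selections. The next lemma handles both difficulties. It uses (6), which says that the sampled walks carry a substantial share of a distribution fixed in advance.

**Lemma 5.4 (Few dummy touches).** *For $k=\lfloor\Delta/\lambda\rfloor$, the window issues at most $\Delta/(2(J+1))$ dummy touches in its $k$-prefix, in expectation.*

*Proof.* For $0\le d\le k$, let $\pi_{d,s,t}(P)=w(P)/Z(s,t)$ in the graph after $d$ further real touches. Omit pairs with $Z(s,t)=0$ and values of $d$ beyond the end of the sequence. Write $y(P)=\sum_{x\in P^\circ}y_x$. Let $\chi(P)$ indicate that this window has selected no vertex of $P^\circ$, and define
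$$M=\sum_{d,s,t}\sum_P\pi_{d,s,t}(P)\,\chi(P)\,e^{y(P)} .$$
Initially $M\le e(k+1)n^2\le6n^3$. A promotion of $x$ multiplies the expectation of each term with $x\in P^\circ$ by $(1-y_x)e^{y_x}\le1$. Thus $M$ is a nonnegative supermartingale. By the maximal inequality, it ever exceeds $n^8$ with probability at most $6n^{-5}$.

Consider a sample in the prefix at which $M\le n^8$. All previously selected vertices lie in $S_j$, so (6) gives $\pi'\le(64/\eta_h)\,\chi\,\pi_{d,s,t}$ for the current $d$. By Jensen's inequality, the expected number of selections is
$$\sum_x\nu_xy_x\le\mathbb E_{\pi'}\,y(P)\le\ln\mathbb E_{\pi'}\,e^{y(P)}\le\ln(64n^8/\eta_h)\le L .$$

Lemma 5.3 bounds the expected number of samples by $11mL\Delta/\lambda$. Even if $M$ exceeds $n^8$, the window issues at most $\Delta$ touches. The expected total is therefore at most
$$\frac{11mL^2\Delta}{\lambda}+\frac{6\Delta}{n^5}\le\frac{\Delta}{2(J+1)},$$
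where we used $m(J+1)=h\le L$. ∎

**Theorem 5.5 (Fully dynamic entrywise inverse).** *For any admissible initial matrix and any fixed sequence of $T$ vertex updates, WalkREU outputs after each update a matrix $\widetilde Z$ with*
$$(1-\varepsilon)Z\le\widetilde Z\le(1+\varepsilon)Z .$$
*This holds for every outcome of its random choices. It uses mantissas of $O(\log n\log^2(n\kappa)+\log(1/\varepsilon))$ bits, and its expected total number of operations, including initialization, is*
$$\boxed{(T+n)\,n^2\operatorname{polylog}(n\kappa/\varepsilon).}$$

*Proof.* Accuracy is Theorem 4.4. There are $T'=n+2T$ real touches. We first bound the total number $\mathcal N$ of touches.

A window that extends beyond its $\lfloor\Delta/\lambda\rfloor$-prefix contains more than $\Delta/\lambda$ real touches, and it issues at most $\Delta$ dummy touches. Such windows issue at most $\lambda T'$ dummy touches per level. All other dummy touches are covered by Lemma 5.4.

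For a positive integer $a$, put $\mathcal N'=\min\{\mathcal N,a\}$. At most $\mathcal N'/2^j+1$ windows of level $j$ open before touch number $a$. Applying Lemma 5.4 conditionally at each opening gives
$$\mathbb E\mathcal N'\le T'\bigl(1+\lambda(J+1)\bigr)+\sum_{j=0}^J\frac{2^j}{2(J+1)}\Bigl(\frac{\mathbb E\mathcal N'}{2^j}+1\Bigr).$$
The sum is at most $\mathbb E\mathcal N'/2+n$. Rearranging and letting $a\to\infty$ yields $\mathbb E\mathcal N=\tilde O(T+n)$.

Now apply Lemma 5.3 with $k=\Delta$, so that the prefix is the whole window. A window has $\tilde O(\Delta)$ samples in expectation, and each costs $\tilde O(n^2)$. The expected total price of its retained repairs with $\varphi\le64$ is $\lambda n^2$ times the expected number of samples. The other retained repairs have total price $\tilde O(n^2\Delta)$.

By Lemma 5.1, each window of level $j$ thus costs $\tilde O(n^22^j)$ in conditional expectation. Summing over windows and touches gives $\tilde O(n^2)(\mathbb E\mathcal N+n)$. ∎

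## 6 Tempered Readouts and Adaptive Revisions

Give each edge $e$ of an acyclic graph a ledger of at most $H$ nonnegative factors, with zero count $z_e$ and positive log mass $b_e$. Take the $s$–$t$ paths as worlds, and let each path inherit the factors of its edges. With $W(e)=\exp(b_e-\beta z_e)$, the SoftREU readout is $p_\beta(P)=w(P)/Z(s,t)$.

**Corollary 6.1 (Uniformity in temperature).** *Let the factors and $e^{-\beta}$ be given in floating point. Factors can be inserted, edited and withdrawn in $n^2\operatorname{polylog}(nH/\varepsilon)$ expected amortized operations, independently of $\beta$. For any $s,t$ with $Z(s,t)>0$, the posterior probability of any edge can then be read in $O(1)$ operations, with relative error $\varepsilon$.*

*Proof.* Maintain each $W(e)$ in a segment tree of products, replacing zero factors by $e^{-\beta}$. Apply Theorem 5.5 with $\kappa=1$ and accuracy at most $\varepsilon/(nH)$. Rounding in the edge trees changes each path weight by a relative amount $O(nH2^{-L})$. With $Y=I+Z$, the posterior probability of the edge $(x,y)$ is $Y(s,x)W(x,y)Y(y,t)/Z(s,t)$, which involves no subtraction. ∎

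A learned memory chooses its revisions after reading earlier outputs. High accuracy lets us handle this by the standard device of random rounding.

**Corollary 6.2 (Adaptive updates).** *The bounds of Theorem 5.5 can also be achieved when each update depends on the previous outputs.*

*Proof.* Restart every $n$ updates, and run with accuracy $\varepsilon n^{-5}$. Let $C=\tilde O(n^3)$ bound the expected cost of such a phase on a fixed sequence. Before publishing an entry, multiply it by $1+\varepsilon\xi/4$ and round it to $\log_2(8/\varepsilon)$ bits. Here $\xi$ is a fresh uniform multiple of $n^{-5}$ in $[0,1)$.

As $\xi$ varies, the product crosses $O(1)$ rounding boundaries. With the same $\xi$, the exact entry would therefore be published identically, except with probability $O(n^{-5})$. So, except with probability $O(n^{-2})$, the phase receives the updates that the exact entries would have produced. Those updates are independent of the coins of Algorithm 5.2.

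Abort the phase if its cost exceeds $nC$, which has probability $O(1/n)$. In that case, serve each remaining update by a fresh initialization, at expected cost at most $C$ each. The expected cost of the phase is $O(C)$. ∎

## 7 Related Work, Scope, and Conclusion

**Accurate and dynamic inversion.** Subtraction-free elimination for Markov chains goes back to Grassmann, Taksar and Heyman [4]. Ghadiri and Yang [2] invert diagonally dominant M-matrices with floating-point entries to entrywise accuracy in near-cubic time, and reduce all-pairs shortest paths to that task. Our decreasing threshold is in the spirit of their threshold-decay method.

Dynamic path counting [5] and dynamic inversion [6] achieve quadratic updates with exact field operations. The finite-precision analyses [7, 8] give normwise guarantees, which do not control small entries. Sampling methods maintain random-walk quantities on restricted graph classes [9]. We know of no earlier near-quadratic update bound with entrywise relative accuracy for arbitrary weights.

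**Dynamic shortest paths and online covering.** Demetrescu and Italiano [10] maintain all distances in $\tilde O(n^2)$ amortized time. Through the reduction in [2], Theorem 5.5 contains a randomized form of their bound for positive integer lengths. It extends that bound from optimal paths to sums over all walks. The extension of their method to multiple shortest paths [11] has a cost that grows with the number of edges on those paths.

Dummy updates appear in [10], binary levels of recency in [12], and the removal of congested vertices in [13]. Weight doubling with an exponential potential comes from online set cover [14]. Proposition 2.1 uses the charging idea of Fredman's semigroup lower bounds [15]. The segment trees follow [1], although here they only detect which entries need repair.

**Scope and conclusion.** The time bound is expected and amortized, and the trees occupy $\tilde O(n^3)$ words. The hidden factors are large, and we report no implementation. The error guarantee is independent of the withdrawn evidence, but the output bits may depend on it, unlike those of SoftREU. Cyclic graphs with exponentially large $\kappa$ fall outside the near-quadratic regime. Removing the dependence on $\kappa$ for chains specified by transition and exit rates remains open, as do deterministic and worst-case bounds for walk sums.

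Within this scope, accurate withdrawal costs only a polylogarithmic factor more than writing the answer down.
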